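# A SHORT PROOF OF THE REGRET AND VIOLATION GUARANTEES OF QUID FOR CONSTRAINED CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the main theorem of Anonymous (2027) on stochastic constrained contextual bandits. For $\theta\in[1/2,1]$ and regression error $U$, their algorithm QUID has regret $\widetilde O(T^\theta U^{1-\theta})$ and violation $\widetilde O(T^{1-\theta/2}U^{\theta/2})$. With an unknown Slater margin $\epsilon$, its violation is also $\widetilde O(\sqrt{TU}/\epsilon)$. We derive all three bounds from one inequality between expectations, for the same algorithm and under the same assumptions. Adapting an argument of Neely (2014), we use Slater's condition only to limit how much reward can be gained by violating the constraint. The proof needs no concentration inequality, stopping time, or negative-drift lemma. It also removes the hidden logarithms and sharpens the Slater bound to $O(\sqrt{TU}+T^{1-\theta}U^\theta/\epsilon)$.

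## 1 INTRODUCTION

In a constrained contextual bandit, a learner repeatedly sees a random context, picks an action, and observes that action's reward and cost. It must compete with the best policy whose expected cost is nonpositive, while keeping its own total cost small. Budgets and fairness requirements both fit this form.

With online regression oracles of cumulative squared error $U$, Slivkins et al. (2024) and Guo & Liu (2024) obtain $\widetilde O(T^{3/4}U^{1/4})$ regret and violation, and faster rates under strict feasibility. Anonymous (2027) improves these guarantees with QUID, which combines inverse-gap weighting with a discounted virtual queue. Their Theorem 4.1 concerns expected regret and expected violation. Its proof, the only one we know of, goes through high-probability bounds on the maximum of the queue, and these bounds take most of the work. Table 1 lists the tools involved.

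**Table 1:** Ingredients of the two proofs.

| Guarantee | Anonymous (2027) | This paper |
|---|---|---|
| Regret | Conditional regret-plus-drift inequality (their Appendix B) | The same idea, in expectation |
| Violation, general feasibility | Exponential supermartingale for the prediction errors, maximal Azuma inequality, drift range bound, two stopping times (their Appendix C) | Jensen's inequality and $-\mathrm{Reg}_n\le FT$ |
| Violation, Slater's condition | Exponential drift lemma, split into low-risk and high-risk rounds, compensated queue, tuned threshold, separate case for small $\epsilon$ (their Appendix D) | A mixture of two policies and a quadratic inequality |

Our contributions are the following.

- **Simpler Analysis:** We bound the number $\max_t\mathbb E[Q_t]$ instead of the random variable $\max_tQ_t$. The expected queue can be large only if the regret is very negative, so each violation guarantee reduces to a lower bound on regret. Both lower bounds hold for every learner and do not involve prediction errors.
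- **Theoretical Guarantees:** We recover the whole theorem with explicit constants and no logarithmic factors beyond those in $U$. For $\theta>1/2$, the coefficient of $1/\epsilon$ improves from $\sqrt{TU}$ to $T^{1-\theta}U^\theta$.

The algorithm and the cancellation behind Lemma 4.4 are due to Anonymous (2027). The quadratic inequality for the expected queue follows Neely (2014), who treats an undiscounted queue with known rewards and costs. Our observation is that his argument survives both the discount and the bandit feedback. Appendix A gives further credits.

## 2 Model and Preliminaries

There are $T\ge2$ rounds, a context space $\mathcal X$, and a set $\mathcal A$ of $K$ actions. In round $t$, a tuple $(x_t,r_t,c_t)$ is drawn from a fixed unknown law, independently of the past. Here $x_t\sim\mathcal D$, $r_t:\mathcal A\to[0,F]$, and $c_t:\mathcal A\to[-G,G]$. The learner sees $x_t$, draws $a_t$ using fresh randomness, and observes $r_t(a_t)$ and $c_t(a_t)$.

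**Assumption 2.1.** *The conditional means $f(x,a):=\mathbb E[r_t(a)\mid x_t=x]\in[0,F]$ and $g(x,a):=\mathbb E[c_t(a)\mid x_t=x]\in[-G,G]$ are measurable functions.*

Let $\Pi$ be the set of all measurable policies $\pi:\mathcal X\to\Delta(\mathcal A)$. Write $f(\pi)$ and $g(\pi)$ for the means of $f(x,a)$ and $g(x,a)$ when $x\sim\mathcal D$ and $a\sim\pi(\cdot\mid x)$. As in the original model, we assume that some $\pi^\star\in\Pi$ maximizes $f(\pi)$ subject to $g(\pi)\le0$. For $n\in[T]$, define
$$
\mathrm{Reg}_n:=nf(\pi^\star)-\mathbb E\sum_{t=1}^n f(x_t,a_t),\qquad
\mathrm{Viol}_n:=\mathbb E\sum_{t=1}^n g(x_t,a_t)=\mathbb E\sum_{t=1}^n c_t(a_t).
$$

**Online regression oracles.** Before round $t$, two oracles use the past data to produce predictors $\widehat f_t$ and $\widehat g_t$, with values in $[0,F]$ and $[-G,G]$.

**Assumption 2.2.** *For a known $U\ge1$, with probability at least $1-T^{-2}$, both $\sum_{t=1}^T(\widehat f_t-f)^2(x_t,a_t)$ and $\sum_{t=1}^T(\widehat g_t-g)^2(x_t,a_t)$ are at most $U$.*

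This is the original oracle assumption at the confidence level that defines $U$. Put $Z_t:=(\widehat f_t-f)^2(x_t,a_t)+(\widehat g_t-g)^2(x_t,a_t)$. Since $Z_t\le F^2+4G^2$ always,
$$
\mathbb E\sum_{t=1}^TZ_t\le 2U+\frac{F^2+4G^2}{T}\le(2+F^2+4G^2)\,U. \tag{1}
$$
We use Assumption 2.2 only through (1). The last assumption is Slater's condition, which is needed only in Section 4.4.

**Assumption 2.3.** *Some $\pi^0\in\Pi$ has $g(\pi^0)\le-\epsilon$, where $\epsilon>0$.*

Necessarily $\epsilon\le G$. The learner knows neither $\pi^0$ nor $\epsilon$.

## 3 Algorithm Design

We analyze QUID without modification.

> **Algorithm 1: QUID (Anonymous, 2027).** Given $\theta\in[1/2,1]$, set $Q_1=0$ and
> $$\gamma=(K+1)(T/U)^\theta,\qquad V=T^{1-\theta}U^\theta,\qquad \rho=\frac{K+1}{\gamma V+K+1}.$$
> In each round $t=1,\dots,T$:
>
> 1. Put $q_t=Q_t/V$ and $\widehat L_t(a)=\widehat f_t(x_t,a)-q_t\widehat g_t(x_t,a)$.
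> 2. Put $\eta_t=\gamma/(1+q_t^2)$ and draw $a_t$ from
> $$\pi_t(a\mid x_t)=\frac1{\lambda_t+2\eta_t\big(\max_b\widehat L_t(b)-\widehat L_t(a)\big)},$$
> where $\lambda_t>0$ makes the probabilities sum to one.
> 3. Pass the feedback to the oracles and set $Q_{t+1}=[(1-\rho)Q_t+c_t(a_t)]_+$.

The parameters satisfy $\gamma V=(K+1)T$, and therefore
$$
\frac{K}{2\gamma V}\le\frac1{2T}\le\rho=\frac1{T+1}. \tag{2}
$$

## 4 Theoretical Analysis

### 4.1 MAIN GUARANTEES

**Theorem 4.1.** *Let $\theta\in[1/2,1]$ and suppose Assumptions 2.1 and 2.2 hold. Then* QUID *satisfies*
$$
\mathrm{Reg}_T=O\big(T^\theta U^{1-\theta}\big),\qquad \mathrm{Viol}_T=O\big(T^{1-\theta/2}U^{\theta/2}\big).
$$
*If Assumption 2.3 holds as well, then*
$$
\mathrm{Viol}_T=O\Big(\min\Big\{\frac{\sqrt{TU}}{\epsilon},\;T^{1-\theta/2}U^{\theta/2}\Big\}\Big)
\qquad\text{and}\qquad
\mathrm{Viol}_T=O\Big(\sqrt{TU}+\frac{T^{1-\theta}U^\theta}{\epsilon}\Big).
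$$
*The implied constants depend only on $K$, $F$, and $G$.*

**Remark 4.2.** *The first three bounds are Theorem 4.1 of Anonymous (2027), with $O$ in place of $\widetilde O$. The fourth also sharpens their intermediate estimate (82), which is $\widetilde O(\sqrt{TU/\epsilon}+V/\epsilon)$. For example, at $\theta=2/3$ the violation is $O(\sqrt{TU})$ whenever $\epsilon\ge(U/T)^{1/6}$.*

If $U>T$, the theorem follows from $\mathrm{Reg}_T\le FT$, $\mathrm{Viol}_T\le GT$, and $\epsilon\le G$. We therefore assume $U\le T$. Since $V=T(U/T)^\theta$, this gives
$$
U\le V\le\sqrt{TU}. \tag{3}
$$

The proof has three steps. We first bound the sum of the scaled regret and the squared queue, which gives the regret guarantee. We then insert the trivial lower bound on regret to obtain the general violation guarantee. Finally, we insert the better lower bound that Slater's condition provides. The three lemmas below are proved in full in Appendices B and C.

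### 4.2 REGRET ANALYSIS

We start from a form of the inverse-gap inequality of Foster & Rakhlin (2020).

**Lemma 4.3.** *Let $\eta>0$ and $\ell,\widehat\ell:\mathcal A\to\mathbb R$. Let $p$ be a distribution on $\mathcal A$ with $1/p(a)=\lambda+2\eta(\max\widehat\ell-\widehat\ell(a))$ for some constant $\lambda$. Then for every action $b$,*
$$
\ell(b)-\mathbb E_p[\ell]\le\frac K{2\eta}+\frac\eta2\,\mathbb E_p\big[(\ell-\widehat\ell)^2\big].
$$

In QUID, the term $K/(2\eta_t)$ grows quadratically with the queue, and by (2) the discount is large enough to cancel that growth. This gives the inequality on which all the guarantees rest.

**Lemma 4.4.** *Let $\kappa:=1+4G^2+(K+1)(2+F^2+4G^2)$. For every $n\in[T]$,*
$$
2V\,\mathrm{Reg}_n+\mathbb E[Q_{n+1}^2]\le\kappa TU. \tag{4}
$$

Taking $n=T$ and dropping the queue term proves the regret guarantee:
$$
\mathrm{Reg}_T\le\frac{\kappa TU}{2V}=\frac\kappa2\,T^\theta U^{1-\theta}.
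$$

### 4.3 CONSTRAINT VIOLATION UNDER GENERAL FEASIBILITY

Let $M:=\max_{n\in[T]}\mathbb E[Q_{n+1}]$, and let $m\in[T]$ attain the maximum. Both $M$ and $m$ are deterministic.

The queue update gives $c_t(a_t)\le Q_{t+1}-Q_t+\rho Q_t$. Summing, taking expectations, and using $Q_1=0$ and $\rho T\le1$, we get
$$
\mathrm{Viol}_n\le\mathbb E[Q_{n+1}]+\rho\sum_{t=1}^n\mathbb E[Q_t]\le2M\qquad\text{for all }n\in[T]. \tag{5}
$$
Jensen's inequality and (4) at $n=m$ give
$$
M^2\le\kappa TU-2V\,\mathrm{Reg}_m. \tag{6}
$$

Rewards lie in $[0,F]$, so $-\mathrm{Reg}_m\le FT$. Since $U\le V$, (6) yields $M^2\le(\kappa+2F)TV$. By (5),
$$
\mathrm{Viol}_T\le2\sqrt{\kappa+2F}\;T^{1-\theta/2}U^{\theta/2}. \tag{7}
$$

### 4.4 CONSTRAINT VIOLATION UNDER SLATER'S CONDITION

With a strictly feasible policy available, one unit of violation is worth at most $F/\epsilon$ units of reward.

**Lemma 4.5.** *Suppose Assumption 2.3 holds. For any learner, any $n\in[T]$, and any $v\ge0$, if $\mathrm{Viol}_n\le v$ then $-\mathrm{Reg}_n\le Fv/\epsilon$.*

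By (5), the lemma applies with $n=m$ and $v=2M$. Then (6) becomes
$$
M^2\le\kappa TU+\frac{4FV}{\epsilon}M,\qquad\text{so}\qquad M\le\sqrt{\kappa TU}+\frac{4FV}{\epsilon}.
$$
Using (5) again, followed by $\epsilon\le G$ and $V\le\sqrt{TU}$, we obtain
$$
\mathrm{Viol}_T\le2\sqrt{\kappa TU}+\frac{8F\,T^{1-\theta}U^\theta}{\epsilon}\le\big(2G\sqrt\kappa+8F\big)\frac{\sqrt{TU}}{\epsilon}. \tag{8}
$$
The bound (7) remains valid, so (7) and (8) complete the proof of Theorem 4.1. $\square$

## 5 Conclusion

The guarantees of QUID follow from inequality (4) and two elementary lower bounds on regret. The prediction errors are summed once, before Slater's condition is used, so rounds with large errors need no special treatment. The longer argument of Anonymous (2027) also yields high-probability bounds on $\max_tQ_t$ (their Lemmas 4.6 and 4.7). Those bounds are not part of their main theorem, and we neither use nor reprove them.

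## A Related Work

### A.1 Virtual Queues and Duality

One way to use Slater's condition is to show that a large queue has negative drift and then bound its exponential moments (Hajek, 1982; Yu et al., 2017). Guo & Liu (2024) and Anonymous (2027) take this route, and both must handle rounds in which a poor prediction spoils the drift.

The closest precedent for our proof is Neely (2014, Section III). He bounds the objective gap through a Lagrange multiplier and solves a quadratic inequality for the expected queue. With a discount, violation depends on all earlier queue lengths, which is why we work at the maximizing index $m$. Lemma 4.5 is the standard sensitivity bound of convex programming (Beck, 2017), used in learning by Efroni et al. (2020) and Slivkins et al. (2024). We prove it by the usual mixing argument, so no duality theorem is needed. Cancelling a squared multiplier by dual regularization, and then using $-\mathrm{Reg}_T\le FT$, goes back at least to Mahdavi et al. (2012).

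### A.2 Constrained Contextual Bandits

Inverse-gap weighting originates with Abe & Long (1999) and was extended to general regression oracles by Foster & Rakhlin (2020). Several recent constrained algorithms attain square-root rates, under conditions different from those of Theorem 4.1. Guo et al. (2025) and Ben Yahmed (2026) require one-sided confidence bounds in every round. Sarkar & Sinha (2026) allow adversarial contexts, but their benchmark must be feasible at each observed context. Pandit et al. (2026) also bound negative regret by violation. Their algorithm caps the multiplier using a known margin and, for average constraints, evaluates expectations under $\mathcal D$.

## B Regret Analysis

### B.1 Proof of Lemma 4.3

The quantity $\widehat\ell(a)+1/(2\eta p(a))$ does not depend on $a$. Its value at $b$ therefore equals its mean under $p$, which gives
$$
\widehat\ell(b)-\mathbb E_p[\widehat\ell]=\frac K{2\eta}-\frac1{2\eta p(b)}.
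$$
Let $e:=\ell-\widehat\ell$. By the AM–GM inequality,
$$
e(b)-\mathbb E_p[e]\le\frac1{2\eta p(b)}+\frac\eta2\,p(b)\big(e(b)-\mathbb E_p[e]\big)^2\le\frac1{2\eta p(b)}+\frac\eta2\,\mathbb E_p[e^2].
$$
The last step uses $p(b)(e(b)-\mathbb E_p[e])^2\le\mathrm{Var}_p(e)\le\mathbb E_p[e^2]$. Adding the two displays proves the lemma. $\square$

### B.2 Proof of Lemma 4.4

Write the update as $Q_{t+1}=[Q_t+d_t]_+$, where $d_t:=c_t(a_t)-\rho Q_t$. The queue grows by at most $G$ per round, so $0\le\rho Q_t\le G$ and $|d_t|\le2G$. Squaring gives
$$
Q_{t+1}^2-Q_t^2\le2Q_td_t+4G^2. \tag{9}
$$

Apply Lemma 4.3 with $\eta=\eta_t$, $\widehat\ell=\widehat L_t$, and $\ell=f(x_t,\cdot)-q_tg(x_t,\cdot)$. Average over $b\sim\pi^\star(\cdot\mid x_t)$ and take expectations. The terms behave as follows.

- Since $x_t$ is independent of $q_t$, we have $\mathbb E[\ell(b)]=f(\pi^\star)-\mathbb E[q_t]\,g(\pi^\star)\ge f(\pi^\star)$.
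- Given the past, $x_t$, and $a_t$, the cost $c_t(a_t)$ has mean $g(x_t,a_t)$. Hence $\mathbb E[\ell(a_t)]=\mathbb E[f(x_t,a_t)]-\mathbb E[q_tc_t(a_t)]$.
- By Cauchy–Schwarz, $\eta_t(\ell-\widehat\ell)^2(a_t)\le\eta_t(1+q_t^2)Z_t=\gamma Z_t$.

With $\mathrm{reg}_t:=f(\pi^\star)-\mathbb E[f(x_t,a_t)]$, we conclude that
$$
\mathrm{reg}_t+\mathbb E[q_tc_t(a_t)]\le\frac{K}{2\gamma}\big(1+\mathbb E[q_t^2]\big)+\frac\gamma2\,\mathbb E[Z_t].
$$
Multiply by $2V$. By (2), the first term on the right becomes
$$
\frac{K}{\gamma V}\big(V^2+\mathbb E[Q_t^2]\big)\le\frac{V^2}{T}+2\rho\,\mathbb E[Q_t^2].
$$
Moving $2\rho\,\mathbb E[Q_t^2]$ to the left, we obtain
$$
2V\,\mathrm{reg}_t+2\,\mathbb E[Q_td_t]\le\frac{V^2}{T}+(K+1)T\,\mathbb E[Z_t].
$$
Now insert (9) and sum over $t\le n$. Since $Q_1=0$,
$$
2V\,\mathrm{Reg}_n+\mathbb E[Q_{n+1}^2]\le V^2+4G^2T+(K+1)T\,\mathbb E\sum_{t=1}^TZ_t\le\kappa TU,
$$
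where the last step uses (1), (3), and $U\ge1$. $\square$

## C Constraint Violation under Slater's Condition

### C.1 Proof of Lemma 4.5

Define the average policy $\bar\pi\in\Pi$ by
$$
\bar\pi(a\mid x):=\frac1n\sum_{t=1}^n\mathbb P(a_t=a\mid x_t=x).
$$
Every $x_t$ has law $\mathcal D$, so $\mathrm{Viol}_n=n\,g(\bar\pi)$ and $-\mathrm{Reg}_n=n\big(f(\bar\pi)-f(\pi^\star)\big)$.

Let $s:=v/(n\epsilon)\ge0$. The mixture $(\bar\pi+s\pi^0)/(1+s)$ is feasible, because $g(\bar\pi)+s\,g(\pi^0)\le v/n-s\epsilon=0$. The optimality of $\pi^\star$ then gives $f(\bar\pi)+sf(\pi^0)\le(1+s)f(\pi^\star)$. Therefore
$$
-\mathrm{Reg}_n\le ns\big(f(\pi^\star)-f(\pi^0)\big)\le\frac{Fv}{\epsilon}.\qquad\square
$$
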